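# The Loss of Confidence in Stratified Monte-Carlo Quadrature

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $I=\int_A f$, where $A$ is a $k$-dimensional interval and $f$ is real and integrable. Let $J$ be the simple Monte-Carlo estimate of $I$ from $N$ independent points. Haber [1] replaced $J$ by a stratified estimate $J'$, and his first theorem says that this never increases the variance.

Errors are often reported instead as a tolerance together with a probability; Haber's own tables use the probable error. For such statements stratification can do harm. Take $N\ge3$ equal cells with one point in each. Let $f$ be $1$ on 30% of one cell, $-1$ on another 30% of it, and $0$ elsewhere. Then $J$ is exact with probability at least $(1-0.6/N)^N>1/2$, and $J'$ with probability only $0.4$.

Suppose, then, that we know only that $P(|J-I|>t)\le\delta$. What follows for $J'$? Hoeffding [2] treated integrands with values $0$ and $1$. For symmetric summands, Pruss [3] showed that it suffices to multiply $t$ by $2$ and $\delta$ by $8$. Montgomery-Smith and Pruss [4] removed the symmetry, multiplying both $t$ and $\delta$ by a large absolute constant.

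In this paper we find the exact exponent of the loss. It is
$$\gamma=\log_2e=1.4426\ldots.$$
At the same tolerance $t$, the failure probability of $J'$ is at most $\delta(\log1/\delta)^{\gamma+o(1)}$ as $\delta\to0$. At tolerance $(1+\eta)t$ it is at most $\delta\,\eta^{-\gamma-o(1)}$ as $\eta\to0$. Both bounds are uniform in $f$, $k$, $N$ and the subdivision, and neither holds uniformly with a smaller exponent.

**2. The Procedure.** Divide $A$ into subintervals $A_i$, and place $N|A_i|/|A|$ uniform points in each; these numbers are assumed to be integers. The points $x_1,\dots,x_N$ are mutually independent, and $J'=(|A|/N)\sum f(x_i)$. As in [1], we write $J''$ when the cells are congruent and contain one point each.

Put $X_i=(|A|f(x_i)-I)/N$, let $\mu_i$ be its law, and let $\mu=\bigotimes\mu_i$. Let $Y_1,Y_2,\dots$ be independent with law $N^{-1}\sum\mu_i$, and write
$$S=X_1+\dots+X_N,\qquad T_n=Y_1+\dots+Y_n .$$
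Then $S=J'-I$, and $T_N$ is distributed as $J-I$. Nothing else will be used, so the $\mu_i$ may be any laws on the line.

The letter $C$ denotes absolute constants, logarithms are natural, $H$ is entropy, and $\mathrm{KL}$ is relative entropy. Besides the chain rule and data processing, we use the following standard facts [5], [6].

- $E_P\,g\le \mathrm{KL}(P\|Q)+\log E_Q\,e^g$.
- A real or integer variable of variance $V$ has differential or discrete entropy, respectively, at most $\frac12\log(2\pi e(V+\frac1{12}))$.
- (Efron–Stein) For a function $F$ of independent variables, $\operatorname{Var}F\le\frac12\sum_iE(F-F^{(i)})^2$, where $F^{(i)}$ has the $i$th variable resampled.

Also, if $F(u)=P(W\ge u)$, then $P(F(W)\le s)\le s$, so that
$$E\,\frac1{F(W)+\alpha}\le\log(1+1/\alpha)\qquad(\alpha>0).\tag{1}$$

**3. Error Analysis.**

**THEOREM 1.** *Let $t>0$, $0<\delta\le1$ and $L_\delta=\log(3/\delta)$. If $P(|T_N|>t)\le\delta$, then*
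$$P(|S|>t)\le C\delta\,L_\delta^{\gamma}\exp\big(C(\log L_\delta)^{2/3}\big).$$
*The same holds for the one-sided events $T_N>t$ and $S>t$, for any real $t$.*

**THEOREM 2.** *Let $t>0$ and $0<\eta\le1$. If $P(|T_N|>t)\le\delta$, then*
$$P(|S|>(1+\eta)t)\le C\delta\,\eta^{-\gamma}\exp\big(C\sqrt{\log(1/\eta)}\big).$$

Both statements pass to weak limits: apply them with slightly larger $t$ and $\delta$. So we assume that each $\mu_i$ has finite support.

We shall cut $S$ into two random halves. If a half has entropy $h$ at the precision needed, replacing both halves by Poisson sums costs a factor of about $e^{(\gamma-1)h}$. Joining them again costs about $e^h$.

Let $P$ be *any* joint law of a point $X$ in the support of $\mu$ and a subset $B$ of $[N]=\{1,\dots,N\}$. Write $B_i$ for the indicator of $i\in B$, and put $U=\sum B_iX_i$ and $U'=\sum(1-B_i)X_i$. Let $\zeta$ be independent noise, either uniform on $[0,w]$ or with the Laplace density $e^{-|z|/w}/2w$. Define
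$$K=\mathrm{KL}(P\,\|\,\mu\otimes\text{uniform}),\qquad D=N\log2-H(B\mid X),$$
$$h=H(U+\zeta\mid |B|,X)-H(\zeta).$$
We work in $\mathbb R\times\mathbb Z$, where the second coordinate counts terms. Put $v_i=(X_i,1)$ and identify $\zeta$ with $(\zeta,0)$. Let $\Pi=(T_M,M)$, where $M$ is an independent Poisson variable of mean $N/2$.

**LEMMA 1.** *For bounded measurable $g,g'\ge0$ on $\mathbb R\times\mathbb Z$,*
$$E\log\big[g(U+\zeta,|B|)\,g'(U'-\zeta,N-|B|)\big]\le\log Eg(\Pi+\zeta)+\log Eg'(\Pi-\zeta)+K+\mathcal E,$$
*where $\mathcal E=(\gamma-1)h+C\big(D+1+\sqrt{(D+1)h}\big)$.*

*Proof.* By monotone convergence we may suppose $g$ and $g'$ bounded away from zero. All densities and entropies of sums below are conditional on $X$. An unmarked $\int$ means integration over $\mathbb R\times\mathbb Z$ followed by averaging over $X$.

(a) *Interpolation.* A *schedule* gives each index $i$ a time interval of length one in $[0,\infty)$, during which $i$ is *active*. Let $\theta_i$ be uniform on that interval and independent of everything else. Put
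$$Z_s=\zeta+\sum_{\theta_i\le s}B_iv_i,$$
and let $Z_s^i$ be the same sum with index $i$ omitted.

Let $\Pi_s$ be a sum of independent terms $(y,1)$, including for each $i$ a Poisson number, of mean $\frac12P(\theta_i>s)$, with $y\sim\mu_i$. Then $\Pi_0$ is distributed as $\Pi$, and $\Pi_s=0$ for large $s$. Put
$$V_s(z)=Eg(z+\Pi_s),\qquad R_i(z)=E_{y\sim\mu_i}V_s(z+(y,1))/V_s(z).$$
The derivative of $E\log V_s(Z_s)$ is the sum, over active $i$, of
$$E\Big[B_i\log\frac{V_s(Z^i_s+v_i)}{V_s(Z^i_s)}\Big]-\tfrac12E[R_i(Z_s)-1].$$

Condition the first expectation on $\zeta$, $B$, the other $\theta_j$, and those $X_j$ that occur in $Z_s^i$. It is at most $E[B_i\log R_i(Z_s^i)]$ plus the expectation of $B_i$ times the relative entropy of the conditional law of $X_i$ with respect to $\mu_i$. By the chain rule, these last terms sum to the derivative of the expected relative entropy, given $B$ and the $\theta_j$, of the $X_j$ occurring in $Z_s$. They therefore integrate to
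$$K_1=E\,\mathrm{KL}\Big(\text{law of }(X_i)_{i\in B}\text{ given }B\ \Big\|\ \bigotimes_{i\in B}\mu_i\Big).$$

Let $p_s$ be the density of $Z_s$, and $F_{i,s}$ the subdensity of $Z_s^i$ on the event $B_i=1$. Since
$$u\log R-m(R-1)\le\kappa(u,m):=u\log(u/m)-u+m,$$
integration in $s$ and Jensen's inequality give
$$E\log g(U+\zeta,|B|)\le\log Eg(\Pi+\zeta)+K_1+\sum_i\int_{i\text{ active}}ds\int\kappa(F_{i,s},p_s/2).$$
Call the $i$th term of the sum the *cost* of $i$. The same argument applies to $g'$, the complement of $B$ and the noise $-\zeta$, with a term $K_2$ in place of $K_1$. Since $\mu$ is a product, $K_1+K_2\le K$. It remains to find a schedule whose total cost for the two halves is at most $\mathcal E$.

(b) *Entropy increments.* For $Q\subset[N]$ put $Z_Q=\zeta+\sum_{j\in Q}B_jv_j$. For $i\notin Q$, let $a$ and $b$ be the subdensities of $Z_Q$ on $B_i=0$ and on $B_i=1$. Write $a^-(z)=a(z-v_i)$ and $b^-(z)=b(z-v_i)$. The function
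$$\psi(\alpha,\beta)=\alpha\log\frac{2\alpha}{\alpha+\beta}+\beta\log\frac{2\beta}{\alpha+\beta}$$
lies between two positive constant multiples of $(\sqrt\alpha-\sqrt\beta)^2$. Define
$$d(i,Q)=\log2-H(B_i\mid (B_j)_{j\in Q},X)\ge\int\psi(a,b),$$
$$\iota(i,Q)=\log2-H(B_i\mid Z_{Q\cup i},X)=\int\psi(a,b^-).$$
The pairs $(Z_Q,B_i)$ and $(Z_{Q\cup i},B_i)$ have the same entropy, so
$$\iota(i,Q)=\int\psi(a,b)+H(Z_{Q\cup i})-H(Z_Q).\tag{2}$$

Give the indices independent uniform marks $y_i\in[0,1]$, and let $Q_y=\{j:y_j<y\}$. Put $d(y)=\sum_iE\,d(i,Q_y\setminus i)$, and define $\iota(y)$ likewise. Then $d(y)$ is nondecreasing, and $\int_0^1d(y)\,dy=D$ by the chain rule. We claim that
$$\int_y^1\iota(y')\,dy'\le h+\tfrac12\log(1/y)+C(D+1).\tag{3}$$

By (2), the left side is at most $D+H(Z_{[N]})-EH(Z_{Q_y})$. Under the uniform law $E\exp((|B|-N/2)^2/N)\le\sqrt2$, so under $P$ we have $E(|B|-N/2)^2\le N(D+1)$. Hence
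$$H(Z_{[N]})\le H(\zeta)+h+\tfrac12\log(N+1)+C(D+1).$$
The atoms of a symmetric binomial law of order $|Q|$ are at most $(|Q|+1)^{-1/2}$, so
$$H(Z_Q)\ge H(\zeta)+H(|B\cap Q|\mid X)\ge H(\zeta)+\tfrac12\log(|Q|+1)-D.$$
Finally $E(|Q_y|+1)^{-1}\le((N+1)y)^{-1}$, and (3) follows by Jensen's inequality.

(c) *Three elementary inequalities.* Put
$$\Phi_\tau(\alpha,\beta,\beta')=\kappa\big(\beta,\tfrac12(\alpha+(1-\tau)\beta+\tau\beta')\big),\qquad\Phi=\int_0^1\Phi_\tau\,d\tau .$$
With $\Delta=|\sqrt\alpha-\sqrt\beta|$ and $\Delta'=|\sqrt\alpha-\sqrt{\beta'}|$, we have
$$\Phi(\alpha,\alpha,\beta)+\Phi(\beta,\beta,\alpha)\le(\gamma-1)\psi(\alpha,\beta),\tag{4}$$
$$\Phi(\alpha,\beta,\beta')\le\Phi(\alpha,\alpha,\beta')+C\Delta(\Delta+\Delta'),\tag{5}$$
$$\Phi_\tau(\alpha,\beta,\beta')\le C(\Delta^2+\tau\Delta'^2)\log\frac e{1-\tau}.\tag{6}$$

For (4), take $\alpha=1+u$ and $\beta=1-u$, by homogeneity. The left side is then $\sum_{r\ge1}u^{2r}/(r(2r+1))$, and $\psi=\sum_{r\ge1}u^{2r}/(r(2r-1))$. The ratio of the coefficients increases with $r$, so the ratio of the sums increases with $|u|$. At $|u|=1$ it is $(2-2\log2)/(2\log2)=\gamma-1$.

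For (5), let $u$ run from $\alpha$ to $\beta$, and put $m=\frac12(\alpha+(1-\tau)u+\tau\beta')$. Then $|\sqrt m-\sqrt u|\le\Delta+\Delta'$ and $m\ge(1-\tau)u/2$. Hence
$$\Big|\frac d{du}\kappa(u,m)\Big|\le2\Big|\log\frac um\Big|\le\frac{C(\Delta+\Delta')}{\sqrt{(1-\tau)u}} .$$
Integrate in $u$ and $\tau$.

For (6), use $\kappa(\beta,m)\le C(1+\log_+(\beta/m))(\sqrt\beta-\sqrt m)^2$ and the convexity of $(\sqrt\beta-\sqrt m)^2$ in $m$.

(d) *The schedule.* Let $\Lambda=\sqrt{h+1}$, and choose $y^*$ with density $1/(\Lambda y)$ on $[e^{-\Lambda},1]$. The indices with $y_i<y^*$ are active together during $[0,1]$. The others follow one at a time, in increasing order of their marks.

For one of the later indices, take $Q=Q_{y_i}$. When it has been active for time $\tau$, we have $F_{i,s}=b$ and $p_s=a+(1-\tau)b+\tau b^-$. The complementary partial sum is $\sum_Qv_j-Z_Q$, a reflection of $Z_Q$. So the two costs of $i$ add up to
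$$\int\big[\Phi(a,b,b^-)+\Phi(b^-,a^-,a)\big]\le(\gamma-1)\iota+C(d+\sqrt{d\iota}),$$
where $d=d(i,Q)$ and $\iota=\iota(i,Q)$. Here we used (5), (4) and Cauchy–Schwarz. The later indices thus have expected total cost at most $(\gamma-1)G+C(D+\sqrt{DG})$, where $G=h+\Lambda/2+C(D+1)$ is the bound in (3) at $y=e^{-\Lambda}$.

For an early index at time $\tau$, condition on the other $\theta_j$. This can only increase the cost, because $\kappa$ is jointly convex. The other indices with $\theta_j\le\tau$ are distributed as $Q_{y^*\tau}\setminus i$. By (6), given $y^*$, the early indices have expected total cost at most
$$C\int_0^1y^*\big[d(y^*\tau)+\tau\,\iota(y^*\tau)\big]\log\frac e{1-\tau}\,d\tau .$$
Now $E\,y^*d(y^*\tau)\le E\,y^*d(y^*)\le D/\Lambda$. By (3),
$$E\,y^*\tau\,\iota(y^*\tau)=\frac1\Lambda\int_{\tau e^{-\Lambda}}^{\tau}\iota(y)\,dy\le\frac{G+\log(1/\tau)}\Lambda .$$
So the early indices cost at most $C(\Lambda+D)$ on average, and some schedule has total cost at most $\mathcal E$. ∎

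Theorem 2 leaves room for noise of a known size, so we prove it first.

*Proof of Theorem 2.* Let $m$ be a median of $Y_1$. We first show that
$$P\Big(\sum(X_i-m)^2>128t^2\Big)\le44\delta.\tag{7}$$
Let the $Y_j'$ be independent copies of the $Y_j$, $j\le N$. By the Paley–Zygmund inequality, a sum with random signs exceeds half its standard deviation in absolute value with probability at least $3/16$. Since $P(|\sum(Y_j-Y_j')|>2t)\le2\delta$, this gives $P(\sum(Y_j-Y_j')^2>16t^2)\le11\delta$.

Given the $Y_j$, the events $|Y_j-Y_j'|\ge|Y_j-m|$ are independent and have probability at least $\frac12$. So with probability at least $\frac12$ they cover at least half of $\sum(Y_j-m)^2$. Hence $P(\sum(Y_j-m)^2>32t^2)\le22\delta$.

Now generate each $Y_j$ by picking an index $i$ uniformly, using $X_i$ the first time $i$ is picked and fresh copies afterwards. Each index is missed with probability at most $1/e$. By Markov's inequality, given $X$, the indices picked carry at least a quarter of $\sum(X_i-m)^2$ with probability at least $1-4/(3e)>\frac12$. This proves (7).

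Let $w=\eta t/3$. For an integer $c$, let $p_c$ be the probability that $|S|>(1+\eta)t$, $\sum(X_i-m)^2\le128t^2$ and $\lfloor S/w\rfloor=c$. If $p_c>0$, condition $X$ on this event, take $B$ uniform and independent, and take $\zeta$ uniform on $[0,w]$. Then $K=\log(1/p_c)$ and $D=0$.

Given only $|B|$, both $U$ and $U'$ have variance at most $128t^2+w^2$. Therefore $h\le\log(C/\eta)$. The same bound holds for the entropy of $\lfloor(U'-\zeta)/w\rfloor$ given $N-|B|=n$; denote this conditional law by $\chi_n$. For $0\le n\le N$ and $\alpha>0$ put
$$g(z,n)=\alpha+P\big(z+T_{N-n}\in[(c-1)w,(c+3)w]\big),$$
$$g'(z,n)=\frac{\chi_n(j)}{\alpha+P(T_n\in[jw,(j+2)w])},\qquad j=\lfloor z/w\rfloor,$$
and let both vanish for other $n$.

Then $Eg'(\Pi-\zeta)\le1$, and $Eg(\Pi+\zeta)\le\alpha+P(T_N\in I_c)$, where $I_c=[(c-2)w,(c+3)w]$. At the arguments occurring in Lemma 1, $g$ is at least the denominator of $g'$. So the left side of that lemma is at least $-\log(C/\eta)$. Letting $\alpha\to0$ gives
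$$p_c\le C\eta^{-\gamma}\exp\big(C\sqrt{\log(1/\eta)}\big)\,P(T_N\in I_c).$$
The intervals $I_c$ with $p_c>0$ miss $[-t,t]$, and no point lies in more than six of them. Sum over $c$ and add (7). ∎

Theorem 1 leaves no room for noise. We must adapt $w$ to the values of the $X_i$, and do so without paying for knowledge of those values. This takes two more lemmas.

Fix $X=x$, let $B$ be uniform, and let $\zeta$ be Laplace of scale $w$. Write $h_w(x)$ for the resulting $h$, which is the mutual information of $B$ and $U+\zeta$ given $|B|$. It is continuous in $w$ and tends to $0$ as $w\to\infty$. It is also nonincreasing, because a wider Laplace variable is a narrower one plus independent noise.

Here $D=0$, so (2) says that $\iota(i,Q)=H(Z_{Q\cup i})-H(Z_Q)$. This is the information that $Z_{Q\cup i}$ carries about $B_i$, and it decreases as $Q$ grows. Thus $\iota(y)$ is nonincreasing, and (3) with $y=\frac14$ gives
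$$\iota(1)\le\iota(\tfrac12)\le C(h_w(x)+1).\tag{8}$$

**LEMMA 2.** *In this setting:*

(i) *$H(\lfloor U/w'\rfloor\mid|B|)\le h_w(x)+C$ whenever $w'\ge w/2$.*

(ii) *If $\mathcal U_0,\dots,\mathcal U_N$ are sets of at most $m$ real numbers each, and $\Delta=h_w(x)-\log m>0$, then*
$$P\big(\operatorname{dist}(U,\mathcal U_{|B|})\le4w\big)\le C(h_w(x)+1)/\Delta^2.$$

*Proof.* The integer $\lfloor U/w'\rfloor-\lfloor(U+\zeta)/w'\rfloor$ has bounded variance, hence bounded entropy. This gives (i).

For (ii), let $p$ be the density of $Z=Z_{[N]}$, and apply Efron–Stein to $\log p(Z)$. The function $\log p$ is $1/w$-Lipschitz in its real argument, so $\zeta$ contributes at most $C$.

For $B_i$, let $q$ be the density of $Z_{[N]\setminus i}$. At $z=Z_{[N]\setminus i}$, the two possible values of $\log(p(Z)/q(z))$ are $\log\frac{1+r}2$ with $r=q(z\pm v_i)/q(z)$. Since $\log^2\frac{1+r}2\le C(1-\sqrt r)^2$, the contribution of $B_i$ is at most $C\iota(i,[N]\setminus i)$. By (8),
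$$\operatorname{Var}\log p(Z)\le C(h_w(x)+1).$$

Let $\beta_n=P(|B|=n)$. The case $x=0$ shows that $\operatorname{Var}\log\beta_{|B|}\le C$. So $W=-\log(w\,p(Z)/\beta_{|B|})$ has variance at most $C(h_w(x)+1)$, and its mean is at least $h_w(x)$.

Intersect the event in (ii) with the independent event $|\zeta|\le w$. For each value of $|B|$, this confines $U+\zeta$ to a set of length $10mw$. The part of the intersection where $W\ge\log m+\Delta/2$ therefore has probability at most $10e^{-\Delta/2}$. Chebyshev's inequality bounds the rest. ∎

For $L$ larger than a suitable absolute constant, put
$$\ell=\log L,\qquad h_1=\ell+\ell^{2/3},\qquad h_2=\ell+2\ell^{2/3}.$$

**LEMMA 3.** *Let $\varepsilon=\mu(S>t)\ge e^{-L}$, let $\nu$ be $\mu$ conditioned on $S>t$, and let $w_0>0$. There is a set $\mathcal S\subset[w_0,\infty)$ of at most $2+\exp(\ell^4)$ numbers with the following property. For a set of $x$ of $\nu$-measure at least $\frac12$, some $w\in\mathcal S$ satisfies $h_w(x)\le h_2$, and either $w=w_0$ or $h_w(x)\ge h_1$.*

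*Proof.* Let $w(x)$ be the least $w\ge w_0$ with $h_w(x)\le h_2$. If $w(x)>w_0$, then $h_{w(x)}(x)=h_2$, and we let $\mathcal W(x)$ be the interval of those $w\ge w(x)$ for which $h_w(x)\ge h_1$.

Assign each index independently at random to one of two sides, and then to one of $\lceil\ell\rceil$ blocks on that side. This makes $r=2\lceil\ell\rceil$ blocks. For $x$ with $w(x)>w_0$, let $\iota_i\le\log 2$ be $\iota(i,Q)$ at scale $w(x)$, where $Q$ is the side opposite to $i$. By (8), $E\sum\iota_i\le C\ell$. Given the sides,
$$E\sum_{\text{blocks}}\Big(\sum_{i\in\text{block}}\iota_i\Big)^2\le\sum\iota_i+\frac1\ell\Big(\sum\iota_i\Big)^2 .$$
Apply Markov's inequality twice. With probability at least $\frac34$, the $\iota_i$ in every block sum to at most $C\sqrt\ell\le\ell^{2/3}$; we then call $x$ *stable*. Fix a partition for which, with $\nu$-probability at least $\frac34$, either $w(x)=w_0$ or $x$ is stable.

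If $x$ is stable, deleting a block lowers $H(Z_{[N]})$ at scale $w(x)$ by at most $\ell^{2/3}$. Restoring the block with other values cannot lower it further. So $h_{w(x)}(x')\ge h_1$ whenever $x'$ differs from $x$ in only one block. If both points are stable, it follows that
$$\text{the closed interval between }w(x)\text{ and }w(x')\text{ lies in }\mathcal W(x)\text{ or in }\mathcal W(x').\tag{9}$$

Next we dominate $\nu$ by a measure with independent blocks. For a block $b$, let $F_b(x)$ be the $\mu$-probability that the sum over $b$ is at least its value at $x$. Let $q$ be the probability measure whose density with respect to $\mu$ is proportional to $\prod_b(F_b+e^{-L})^{-1}$. By (1), each block has normalizing constant at most $2L$. Where $S>t$ we have $\prod F_b\le\varepsilon$, and so $\prod(F_b+e^{-L})\le2^r\varepsilon$. Hence
$$\nu\le(4L)^rq .$$

Let $m=\lceil\exp(\ell^4)\rceil$. Let $\mathcal S$ consist of $w_0$ and the quantiles of orders $1/m,2/m,\dots,1$ of $w(x)$ under $q$. An interval that misses $\mathcal S$ then contains $w(x)$ with $q$-probability at most $1/m$. Let $\mathcal B$ be the set of stable $x$ for which $\mathcal W(x)$ misses $\mathcal S$. It suffices to show that $\nu(\mathcal B)\le\frac14$.

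Suppose $\beta=q(\mathcal B)>0$. Call the set of points that agree with a given point outside one block a *line*. Repeatedly delete from $\mathcal B$ any line on which what remains has positive conditional measure less than $\beta/2r$. This removes measure at most $\beta/2$, so some point $x$ survives.

Starting from $x$, change the blocks one after another, staying among the survivors. The points $x'$ so reached have $q$-measure at least $(\beta/2r)^r$. By (9), all the $w(x')$ lie in the component of $\mathbb R\setminus\mathcal S$ that contains $w(x)$. Thus $(\beta/2r)^r\le1/m$, and for large $L$
$$\nu(\mathcal B)\le(4L)^r\,2r\,m^{-1/r}\le\tfrac14 .\qquad∎$$

*Proof of Theorem 1.* It is enough to treat the one-sided case. Let $\varepsilon=\mu(S>t)>\delta$, and put $L=L_0+\log(1/\varepsilon)$ with $L_0$ a large absolute constant. Increasing $t$ slightly, we may suppose that for some $w_0>0$ it is farther than $4w_0$ from every possible value of $T_N$.

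For $0\le n\le N$ put
$$\varphi_n(u)=P(u+T_{N-n}>t)+e^{-2L}.$$
This function is nondecreasing, and $E\varphi_n(T_n)\le\delta+e^{-2L}$. Let $\mathcal U_n$ be the set of jumps of $\lfloor\log\varphi_n\rfloor$, which has at most $3L$ points. Let $\rho(u,n)=\operatorname{dist}(u,\mathcal U_n)$. By the choice of $w_0$, we always have $\rho(U,|B|)>4w_0$.

Round the numbers in $\mathcal S$ down to the form $2^aw_0$, with $a$ an integer, and list the results as $w_1<w_2<\cdots$. For each $x$ in the set given by Lemma 3, Lemma 2 provides an index $j(x)$ such that, for uniform $B$,
$$P\big(\rho(U,|B|)\le4w_{j(x)}\big)\le C\ell^{-1/3},\qquad H(\lfloor U/w_{j(x)}\rfloor\mid|B|)\le h_2+C.\tag{10}$$
Condition $\mu\otimes\text{uniform}$ on the event that $S>t$, $X$ lies in that set, and $\rho(U,|B|)>4w_{j(X)}$. This event has probability at least $\varepsilon/4$.

Let $j^*(u,n)$ be the number of indices $j\ge1$ with $4w_j\le\rho(u,n)$. Define the *label* $c$ to be the integer in $[j(X),\,j^*(U,|B|)]$ that is divisible by the highest power of $2$. It is obtained from either endpoint by rounding to a multiple of that power. So either endpoint alone leaves at most $2\ell^4$ possibilities for $c$.

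Let $p_c$ be the probability of label $c$. We apply Lemma 1 to the law of $(X,B)$ given $c$, with noise $\zeta_c$ uniform on $[0,w_c]$. Its parameters satisfy
$$K^{(c)}\le\log\frac4{\varepsilon p_c},\qquad\sum p_cD^{(c)}\le\log(4\ell^4),\qquad\sum p_ch^{(c)}\le\ell+C\ell^{2/3}.\tag{11}$$
The first bound is immediate. The second holds because, given $X$, the set $B$ is uniform over at least half of all subsets, and $c$ takes at most $2\ell^4$ values.

For the third, $h^{(c)}$ is at most $\log2$ plus the conditional entropy of $\lfloor U/w_c\rfloor$ given $|B|$, $X$ and that label. This integer is determined by $\lfloor U/w_{j(X)}\rfloor$. Dropping the label only increases the average conditional entropy. Finally, conditioning on an event of probability $1-C\ell^{-1/3}$ multiplies the entropy bound in (10) by at most $(1-C\ell^{-1/3})^{-1}$.

Let $\mathcal R_c$ be the set of $(z,n)$ such that $|z-u|\le w_c$ for some value $(u,n)$ of $(U,|B|)$ that occurs with label $c$. For $0\le n\le N$ take
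$$g_c(z,n)=\varphi_n(z-w_c)\,1_{\mathcal R_c}(z,n),\qquad g'(z,n)=\frac1{P(T_n\ge z)+e^{-2L}},$$
and let both vanish for other $n$. By (1), $Eg'(\Pi-\zeta_c)\le3L$.

Since $U'>t-U$, the product on the left of Lemma 1 is at least $\varphi_{|B|}(U-w_c)/\varphi_{|B|}(U+w_c)$. This is at least $1/e$, because $\rho(U,|B|)\ge4w_c$. Writing $a_c=Eg_c(\Pi+\zeta_c)$, we obtain
$$\log(a_c/p_c)\ge\log\varepsilon-\ell-\mathcal E^{(c)}-C .$$
Average with weights $p_c$, and use (11), Jensen's inequality and Cauchy–Schwarz. This gives
$$\log\sum_ca_c\ge\log\varepsilon-\gamma\ell-C\ell^{2/3}.\tag{12}$$

It remains to bound the overlap of the sets $\mathcal R_c$. If $(z+\zeta_c,n)\in\mathcal R_c$, then $|z-u|\le2w_c\le\rho(u,n)/2$ for some $(u,n)$ with label $c$. Hence $|j^*(z,n)-j^*(u,n)|\le1$. A given $(z,n)$ thus admits at most $6\ell^4$ labels. Since $\varphi_n(z+\zeta_c-w_c)\le\varphi_n(z)$,
$$\sum_ca_c\le6\ell^4(\delta+e^{-2L}).$$

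Compare this with (12). The term $e^{-2L}\le\varepsilon e^{-L}$ can be absorbed when $L_0$ is large, so $\varepsilon\le\delta L^\gamma\exp(C\ell^{2/3})$. Since $L\le L_0+\log(1/\delta)$, the theorem follows. ∎

**4. Examples.** A single family of integrands shows that both exponents are exact.

**THEOREM 3.** *For every subdivision of $A$ into $N\ge2$ congruent cells there are $f\in C^\infty(A)$ and $t>0$ with the following properties. The number $\delta=P(|J-I|>t)$ satisfies $2^N\le L_\delta\le3N2^N$, and*
$$P\big(|J''-I|>(1+2^{-N-1})t\big)\ge\frac{e^N}{5\sqrt N}\,\delta .$$
*Consequently the factor multiplying $\delta$ must be at least $L_\delta^\gamma/(C\log^2L_\delta)$ in Theorem 1, along a sequence $\delta\to0$, and at least $\eta^{-\gamma}/(C\sqrt{\log(1/\eta)})$ in Theorem 2, for all $\eta\le\frac18$.*

*Proof.* Take $|A|=1$ and $\lambda=6^{-N}$. Let $f=2^{i-1}$ on a fraction $\lambda^{2^{i-1}}$ of the $i$th cell, and $f=0$ on the rest of it. Then $0<NI<\frac14$. Take $Nt=2^N-2$.

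With probability $\varepsilon=\lambda^{2^N-1}$, every stratified point falls where $f\ne0$. In that case $NJ''=2^N-1$, and the error exceeds $(1+2^{-N-1})t$.

The simple estimate has error greater than $t$ exactly when $NJ\ge2^N-1$. The only way to write $2^N-1$ as a sum of at most $N$ powers of $2$ is its binary expansion. So $P(NJ=2^N-1)=\varepsilon N!/N^N$.

A sequence of $N$ function values with a larger sum, $j$ of them nonzero, has probability at most $\lambda\varepsilon N^{-j}$. Such sequences contribute at most $\lambda\varepsilon\sum_j\binom Nj=3^{-N}\varepsilon$. By Stirling's bounds,
$$e^{-N}\varepsilon\le\delta\le4\sqrt N\,e^{-N}\varepsilon .$$

This gives the stated inequalities with room to spare. They persist when $f$ is replaced by a smooth function with values in $[0,2^N]$ that agrees with it outside a set of sufficiently small measure. The last assertion follows from $e^N=(2^N)^\gamma$; for Theorem 2, choose $N$ with $2^{-N-2}<\eta\le2^{-N-1}$. ∎

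**5. Discussion.** The examples show where the exponent comes from. Each additional cell roughly doubles both $\log(1/\delta)$ and $1/\eta$. It also divides by about $e$ the chance that a simple random sample visits every cell exactly once. Inequality (4) expresses the same rate of exchange in general: equality holds there when a summand's presence can be read off the partial sum.

Step (a) of Lemma 1 adapts two known ideas. One is the replacement of a process by a Markov process with the same marginals, as in Gyöngy [7]. The other is the entropy formula for a change of Poisson intensity; see Klartag and Lehec [8]. The decrease of entropy increments used in (8) is the Kaimanovich–Vershik inequality [9], and the proof of (7) is a standard symmetrization. The exponent $\gamma$ comes from treating the two halves together and activating indices one at a time.

Some questions remain open. We have not found the exact lower-order factors. The constants $C$ have not been evaluated, so the theorems give no numerical guarantee at the 50% level. In our examples $N$ is tied to $\delta$ or $\eta$, and we do not claim that the bounds are sharp for each fixed $N$. Finally, the proofs use real values and mutual independence, whereas [4] allows values in a Banach space and Haber's variance theorem needs only pairwise independence.

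**6. Conclusion.** Every confidence statement about simple Monte-Carlo quadrature of a real integrand carries over to Haber's procedure, with no further analysis of the integrand. In the worst case over integrands and sample sizes, the failure probability grows by a factor $(\log1/\delta)^{\log_2e+o(1)}$ at the same tolerance, and by a factor $\eta^{-\log_2e-o(1)}$ when the tolerance is enlarged by the fraction $\eta$. The exponent $\log_2e$ cannot be lowered in either statement.

1. S. HABER, "A modified Monte-Carlo quadrature," *Math. Comp.*, v. 20, 1966, pp. 361–368.

2. W. HOEFFDING, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, v. 27, 1956, pp. 713–721.

3. A. R. PRUSS, "Comparisons between tail probabilities of sums of independent symmetric random variables," *Ann. Inst. H. Poincaré Probab. Statist.*, v. 33, 1997, pp. 651–671.

4. S. J. MONTGOMERY-SMITH & A. R. PRUSS, "A comparison inequality for sums of independent random variables," *J. Math. Anal. Appl.*, v. 254, 2001, pp. 35–42; arXiv:math/9811124.

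5. S. BOUCHERON, G. LUGOSI & P. MASSART, *Concentration Inequalities*, Oxford Univ. Press, Oxford, 2013.

6. T. M. COVER & J. A. THOMAS, *Elements of Information Theory*, 2nd ed., Wiley, Hoboken, 2006.

7. I. GYÖNGY, "Mimicking the one-dimensional marginal distributions of processes having an Itô differential," *Probab. Theory Related Fields*, v. 71, 1986, pp. 501–516.

8. B. KLARTAG & J. LEHEC, "Poisson processes and a log-concave Bernstein theorem," *Studia Math.*, v. 247, 2019, pp. 85–107.

9. V. A. KAIMANOVICH & A. M. VERSHIK, "Random walks on discrete groups: boundary and entropy," *Ann. Probab.*, v. 11, 1983, pp. 457–490.
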